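# Reward Improvement in Off-Policy GRPO with Shared Parameters: Weighted Likelihood Is the Only Safe Token-Level Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy Group Relative Policy Optimization (GRPO) holds the sampling policy fixed and optimizes a surrogate objective on its rollouts. Call a surrogate *safe* if it can be maximized without making any prompt worse, even when prompts share parameters. We determine all safe surrogates for verifiable rewards and log-linear policies whose features contain the reward. We then classify token-level surrogates, allowing essentially any function of the reward, the group statistics, and the old and new token probabilities. Up to terms that leave its optimal update unchanged, the only nontrivial safe one is reward-weighted log-likelihood. Multiplying the advantage by the token importance ratio is therefore unsafe under every clip, truncation or mask, whereas sequence-level clipping is safe. The failure persists under small gradient steps. On one two-parameter task, on-policy GRPO and sequence-level off-policy GRPO reach accuracy $1-\delta$, while token-level off-policy GRPO never exceeds $\delta$, however small the clip range.

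## 1. Introduction

GRPO [Shao et al., 2024] replaces the critic of PPO [Schulman et al., 2017] by a reward standardized within a group of responses. Mroueh et al. [2025] proposed running it off-policy, refreshing the inference server only every $v$ steps. They bound the reward improvement on each prompt from below. From this bound they derive a KL-constrained problem and then a clipped surrogate.

Two gaps separate that bound from the algorithm in use. First, prompts share parameters, so maximizing an average surrogate may sacrifice some of them. Second, the bound concerns the importance ratio of a whole response, while implementations clip one ratio per token. The token-level objective is usually defended as a first-order approximation of the sequence-level one [Zheng et al., 2025b]. Many works seek a better function to put in place of its clip [Yu et al., 2025; MiniMax, 2025; Gao et al., 2025].

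We ask which objectives retain the per-prompt guarantee. We grant the most favorable parametric assumption, under which natural policy gradient improves every prompt at every step.

Our contributions are the following:

- In Section 3.1 we characterize all safe objectives. Every other objective can lower the log-odds of success of a prompt by any prescribed amount in one update (Theorem 1).
- We deduce that sequence-level clipping is safe, although the whitened KL-regularized problem that motivates it is not (Corollary 1).
- In Section 3.2 we prove our main result: reward-weighted likelihood is the only safe token-level objective (Theorem 2).
- In Section 5 we separate token-level off-policy GRPO from both its on-policy and its sequence-level versions under gradient ascent, with bounded features and arbitrarily small steps (Theorem 3).

Proofs are in Appendix B.

## 2. Off-Policy GRPO with Shared Parameters

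A *prompt* $x$ consists of a finite response set $\mathcal A_1\times\dots\times\mathcal A_H$, a non-constant reward $r(y)\in\{0,1\}$, and a sampler $\alpha$, which is the policy on the server. The length and the alphabets may depend on the prompt. Policies have full support. Write $J(\pi)=\mathbb E_\pi r$ and $q=J(\alpha)\in(0,1)$, and set

$$\rho=\frac{\pi(y)}{\alpha(y)},\qquad a_t=\alpha(y_t\mid y_{<t}),\qquad \rho_t=\frac{\pi(y_t\mid y_{<t})}{a_t}.$$

The *tilt* $T_\lambda\pi(y)\propto\pi(y)e^{\lambda r(y)}$ adds $\lambda$ to the log-odds of success.

**Clipped Objectives.** For a group of $G\ge2$ responses from $\alpha$ with mean reward $\hat q$, the advantage is $\hat A_i=(r_i-\hat q)/\sqrt{\hat q(1-\hat q)+\varepsilon}$, where $\varepsilon>0$. It has mean zero by symmetry, so

$$\mathbb E[\hat A_i\mid y_i]=w(q)(r_i-q).$$

Here $w(q)$ is the mean increase of $\hat A_i$ when $r_i$ is switched from 0 to 1. That increase takes finitely many values, all positive. Hence $w$ lies between two positive constants that depend only on $G$ and $\varepsilon$.

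With clip interval $[1-\epsilon,1+\epsilon]$ and $0<\epsilon<1$, the expected sequence-level and token-level GRPO objectives are

$$\mathcal L^{\rm seq}_x(\pi)=w(q)\,\mathbb E_\alpha\Big[|r-q|\min\{(2r-1)(\rho-1),\epsilon\}\Big],$$

$$\mathcal L^{\rm tok}_x(\pi)=w(q)\,\mathbb E_\alpha\Big[|r-q|\sum_t\min\{(2r-1)(\rho_t-1),\epsilon\}\Big].$$

**General Objectives.** An *objective* assigns to every prompt a real function $\mathcal L_x(\pi)$ with $\mathcal L_x(\alpha)=0$ and $\sup\mathcal L_x<\infty$. We require that $(\lambda,\pi)\mapsto\mathcal L_x(T_\lambda\pi)$ extend to a jointly continuous map for $\lambda\in[0,\infty]$, with values in $[-\infty,\infty)$. We write $\mathcal L_x(T_\infty\pi)$ for its value at $\lambda=\infty$.

**Realizable Tasks.** A *realizable task* consists of finitely many prompts, with positive weights $\mu_x$ summing to one, and policies

$$\pi_\theta(y\mid x)\propto\alpha(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle},\qquad\theta\in\Theta\subseteq\mathbb R^d,$$

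such that $r(x,y)=\langle u,\phi(x,y)\rangle$ for some $u$. The set $\Theta$ is closed and convex, contains 0, and satisfies $\Theta+\lambda u\subseteq\Theta$ for all $\lambda\ge0$.

Moving along $u$ tilts all prompts at once and drives every success probability to one. This is the direction of the natural policy gradient [Kakade, 2001; Agarwal et al., 2021]. So the model never forces a trade-off between prompts.

Between two server updates, the learner optimizes $\mathcal L(\theta)=\sum_x\mu_x\mathcal L_x(\pi_\theta(\cdot\mid x))$. A *$\gamma$-maximizer* is a point $\theta\in\Theta$ with $\mathcal L(\theta)\ge\sup_\Theta\mathcal L-\gamma$.

## 3. Reward Improvement for Off-Policy Objectives

An objective is **safe** if, for every realizable task and every $\gamma>0$, some $\gamma$-maximizer satisfies

$$J(\pi_\theta(\cdot\mid x))\ge J(\alpha(\cdot\mid x))\quad\text{for all }x.$$

Asking only for *some* near-maximizer strengthens the impossibility results below. For the two main safe objectives we also bound the error of every near-maximizer.

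### 3.1. Safe Objectives

We single out two properties.

- An objective is **proper** if there is one $\lambda\in[0,\infty]$ such that $\mathcal L_x(T_\lambda\alpha)=\sup\mathcal L_x$ for all prompts.
- An objective is **greedy** if $\mathcal L_x(T_\infty\pi)\ge\mathcal L_x(\pi)$ for all prompts and all $\pi$. In words, conditioning a policy on success never lowers its score.

**Theorem 1 (Characterization of Safe Objectives).**

$$\boxed{\text{An objective is safe if and only if it is proper or greedy.}}$$

*Suppose it is neither. Then for every prompt $z$ and every $M>0$, there are a realizable task with $d=2$ containing $z$ and a $\gamma>0$ such that every $\gamma$-maximizer lowers the log-odds of success on $z$ by at least $M$.*

*Suppose further that some prompts $z_n$ satisfy $\sup\mathcal L_{z_n}-\mathcal L_{z_n}(T_{-c}\alpha)\to0$ for every $c>0$. Then one of them can serve as $z$ with any prescribed weight in $(0,1)$.*

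The last condition holds for $\mathcal L^{\rm tok}$. On one-token prompts the difference is at most $3w(q)q$, which vanishes as $q\to0$. The damaged prompts can therefore make up almost the whole task.

**Corollary 1 (Sequence-Level Objectives).**

*(a) The objective $\mathcal L^{\rm seq}$ is safe. On every realizable task, every $\gamma$-maximizer satisfies*

$$\sum_x\mu_x\,w(q_x)\,q_x\,\Big(q_x+\epsilon(1-q_x)-J(\pi_\theta(\cdot\mid x))\Big)_+\le\gamma .$$

*(b) For $\beta>0$ and positive functions $w,\omega$, the objective*

$$w(q)\,(J(\pi)-q)-\beta\,\omega(q)\,\mathsf{KL}(\pi\|\alpha)\tag{1}$$

*is safe if and only if $w/\omega$ is constant. With the GRPO weight and $\omega=1$, this holds exactly when $G\le3$. If zero-variance groups are masked, so that $\omega(q)=1-q^G-(1-q)^G$, it fails for every $G$.*

**Interpreting the Characterization.** With $\omega=1$, objective (1) is the Lagrangian of the KL-constrained problem of Mroueh et al. [2025]. Whitening asks for a different tilt on each prompt, and the model may meet those requests at the expense of a prompt with a weak signal. The sequence-level clip is indifferent to overshooting, so a large common tilt satisfies every prompt.

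### 3.2. From Sequence-Level to Token-Level Objectives

A *token-level objective* has the form

$$\mathcal L_x(\pi)=\kappa_x\,\mathbb E_{y\sim\alpha}\sum_{t=1}^H\psi_{r(y)}(\rho_t,a_t,q).\tag{2}$$

The factor $\kappa_x>0$ is arbitrary, for instance $1/H$. We assume only that each function $\rho\mapsto\psi_r(\rho,a,q)$ is locally Lipschitz on $(0,1/a]$, vanishes at 1, and has a limit in $[-\infty,\infty)$ at 0.

This class includes the following:

- Any advantage computed from the group's rewards, after conditioning on the response's own reward.
- Stop-gradient weights and masks. The update $g(\rho_t)\nabla\log\pi(y_t\mid y_{<t})$ corresponds to $\psi(\rho)=\int_1^\rho g(b)\,db/b$.
- Entropy bonuses and per-token $f$-divergence penalties to the sampler. These include the KL penalty to a reference policy whenever the reference equals the sampler, as it does at the first update.

Call an objective *idle* if $\sup\mathcal L_x=0$ for all $x$, so that keeping the sampler is always optimal.

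**Theorem 2 (Uniqueness of the Safe Token-Level Objective).** *Let a token-level objective be safe and not idle. Then there are $\lambda\in(0,\infty]$ and functions $k(q)\ge0$ and $c(q)$ such that*

$$\boxed{\ \psi_1=k(q)\log\rho+c(q)(\rho-1),\qquad \psi_0=e^{-\lambda}k(q)\log\rho+c(q)(\rho-1)\ }\tag{3}$$

*for all $a,q\in(0,1)$ and all $\rho\in(0,1/a)$ with $|\operatorname{logit}(a\rho)-\operatorname{logit}(a)|<\lambda$. Conversely, every objective given by (3) for all $\rho$ is safe.*

The term $c(q)(\rho-1)$ has expectation zero. What remains is log-likelihood with weights proportional to $e^{\lambda r}$. This is reward-weighted regression [Dayan and Hinton, 1997; Peters and Schaal, 2007], and for $\lambda=\infty$ it is fine-tuning on correct samples. Its optimal policy $T_\lambda\alpha$ changes the log-odds of each token by at most $\lambda$. A safe objective can therefore depart from (3) only at ratios that this update never produces.

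**Corollary 2 (Token Importance Ratios Are Unsafe).** *Suppose that, at $a=q=\frac12$, the functions $\psi_0,\psi_1$ are twice differentiable at $\rho=1$. If $h=\psi_1-\psi_0$ satisfies $h'(1)>0$ and $h''(1)\ne-h'(1)$, then the objective is unsafe.*

If the advantage multiplies $\rho_t$ near $\rho_t=1$, then $h(\rho)=w(\frac12)(\rho-1)$ there. The corollary then applies whatever happens farther from 1. Smooth reward-independent regularizers cancel in $h$. They still cancel when masked on zero-variance groups, by symmetry at $q=\frac12$. A sigmoid gate centered at 1 also has $h''(1)=0$. Table 1 collects the consequences.

| Objective | Level | Safe |
|---|---|---|
| Clipped surrogate without KL | sequence | yes |
| Whitened reward with KL, objective (1) | sequence | only for $G\le3$ |
| Objective (1) with zero-variance masking | sequence | no |
| Unclipped, clipped, asymmetrically clipped, truncated or masked ratio | token | no |
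| Sigmoid gate | token | no |
| The preceding two rows with KL or entropy terms | token | no |
| Reward-weighted likelihood | token | yes |

*Table 1. Safety of off-policy objectives.*

**The Safe Objective in GRPO Form.** For finite $\lambda$, put $Z=1+(e^\lambda-1)q$. One instance of (3) is

$$\mathbb E_\alpha\sum_t\Big[(e^\lambda-1)(r-q)\log\rho_t-Z\,(\rho_t-1-\log\rho_t)\Big]=Z\,\big[\mathsf{KL}(T_\lambda\alpha\|\alpha)-\mathsf{KL}(T_\lambda\alpha\|\pi)\big].$$

Every $\gamma$-maximizer thus satisfies $\sum_x\mu_x\mathsf{KL}(T_\lambda\alpha\|\pi_\theta)\le\gamma$, with no dependence on response length. Exact maximization raises the log-odds of every prompt by $\lambda$ per server update.

## 4. Related Work

**Off-Policy GRPO.** The inequality of Mroueh et al. [2025] holds for each prompt. It does not determine the sign of the improvement produced by a shared maximizer, which is the question studied here. He et al. [2026] prove delay-dependent stationarity bounds for sequence-level estimators. Cao et al. [2026] analyze a KL-regularized group update under a coverage condition, and Bai et al. [2026] analyze token-wise importance weights with proximal KL regularization. Tian et al. [2026] and Song et al. [2026] study large staleness and collapse. These works treat particular updates, whereas Theorems 1 and 2 range over entire classes of objectives.

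**Token-Level and Sequence-Level Ratios.** Zheng et al. [2025a] argue for sequence-level clipping, and Zheng et al. [2025b] justify token-level objectives when staleness is small. Theorem 3 shows that the two clips can lead to opposite outcomes even when sampler and learner stay arbitrarily close. Huang et al. [2024] use the hinge-loss form of clipping to prove convergence of a variant that fits a target policy by regression.

**Function Approximation.** Interference between tasks under policy gradient is described by Schaul et al. [2019]. Huang et al. [2026] study coverage collapse and give guarantees for KL regularization with reference resets. Mousavi-Hosseini and Erdogdu [2026] prove optimal rates for updates without importance weights under a margin condition. The prompt-dependent tilt behind Corollary 1(b) appears in Mroueh [2025], and weights such as $w(q)$ appear in Davis and Recht [2025].

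**Scoring Rules and Consistency.** The logarithmic score is the only smooth local proper scoring rule on three or more outcomes [Shuford et al., 1966; Bernardo, 1979]. The proper case of Theorem 2 adapts that classical argument. The reduction from safety to properness or greediness, and the greedy case, are new to our knowledge. Two conceptual predecessors are realizable consistency in classification [Long and Servedio, 2013] and the view of policy gradient as an improvement step followed by a projection [Ghosh et al., 2020].

## 5. Training Dynamics on a Two-Parameter Task

Theorem 1 concerns a single near-exact update, and its features may be large. For the standard token-level clip, neither is needed to produce a failure.

**Setup.** Responses lie in $\{0,1\}^2$, and there are two kinds of prompts.

- A *direct* prompt has reward $y_1$. Its second token is an independent fair coin.
- A *two-step* prompt has reward $y_1y_2$. At success probability $p$, its policy gives mass $p$ to $11$, mass $(1-p)/2$ to $10$, and mass $(1-p)/4$ to each of $00$ and $01$.

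Tilting preserves both forms. Given $\delta$ and $M$, put $\mu_1=\delta/4$ and $\mu_2=e^{-3M/4}$, and consider the following countable task.

| Prompts | Kind | Weight | Log-odds of success |
|---|---|---|---|
| Family 1, $n=0,1,\dots$ | two-step | $\mu_1(1-e^{-1/2})e^{-n/2}$ | $\theta_1-n$ |
| Family 2, $n=0,1,\dots$ | direct | $\mu_2(1-e^{-1/10})e^{-n/10}$ | $\theta_2-n$ |
| $z$ | direct | $1-\mu_1-\mu_2$ | $2\theta_1-\theta_2-M$ |

The features are $r\cdot(1,0)$, $r\cdot(0,1)$ and $r\cdot(2,-1)$. So the reward is linear with $u=(1,1)$, and we take $\Theta=\mathbb R^2$. *Accuracy* means the weighted mean success probability.

We start at $\theta=0$, refresh the server every $v$ steps, and ascend the expected gradient with learning rate $\eta$. A clipped term contributes only when $(2r-1)(\rho-1)<\epsilon$, where $\rho$ is its ratio. This is Algorithm 1 of Mroueh et al. [2025] with $i=1$, $\beta=0$ and an infinite prompt batch.

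**Theorem 3 (Collapse Caused by Token-Level Clipping).** *Fix $G\ge2$, $\varepsilon>0$ and $\delta\in(0,\frac12)$. There are $M,\epsilon_0,c_0,C_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $0<\eta\le c_0\epsilon$.*

1. *Without clipping, for either ratio and every $v\ge1$, the accuracy is eventually at least $1-\delta$. This includes on-policy GRPO, whose clip is never active.*
2. *With sequence-level clipping and any $v\ge C_0\epsilon/\eta$, the accuracy of the served policy is eventually at least $1-\delta$.*
3. *With token-level clipping and any $v\ge C_0\epsilon/\eta$, the accuracy is at most $\delta$ at every step, and the success probability on $z$ tends to zero.*

**Interpreting the Collapse.** A good first token also occurs in responses that fail later. Once its ratio passes $1+\epsilon$, successful responses stop raising it, while failed responses keep lowering it. This caps the speed of $\theta_1$. Direct prompts impose no such cap, so $\theta_2$ runs ahead and $z$ is lost.

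The task does not depend on $\epsilon$. With $\eta v$ of order $\epsilon$, the total variation distance between learner and sampler is $O(\epsilon)$ on every prompt at every step. Closeness to the sampler therefore does not ensure on-policy performance.

## 6. Conclusion and Discussion

We characterized the off-policy objectives that guarantee reward improvement on every prompt of every realizable task. There are two takeaways.

1. Reshaping the clip around the token importance ratio cannot provide this guarantee. Sequence-level clipping and reward-weighted likelihood both provide it.
2. In the KL-regularized objective (1), the reward and the penalty must carry the same difficulty-dependent weight.

## Appendix A. Limitations

All results are worst-case statements about population objectives or expected gradients. They do not say how often these failures occur in language models. Safety also says nothing about estimator variance or the difficulty of optimization.

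The tasks in Theorem 1 have a constrained parameter set and may have large features. An objective that differs from (3) only at higher order could be harmless for small steps and bounded features. We prove permanent failure in that regime only for the standard clip. Parts 1 and 2 of Theorem 3 concern the stated task and are not general convergence theorems.

Objectives that use a critic or couple different tokens lie outside Theorem 2. Theorem 1 still applies to them under the regularity conditions of Section 2.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

**Sufficiency.** Suppose the objective is proper with finite $\lambda$. Then $\theta=\lambda u$ maximizes every term and lowers no success probability. If $\lambda=\infty$, a large multiple of $u$ is a $\gamma$-maximizer and lowers none.

Suppose the objective is greedy, and let $\theta$ be a $\gamma/2$-maximizer. As $\lambda\to\infty$, the limit of $\mathcal L(\theta+\lambda u)$ is at least $\mathcal L(\theta)$, and all success probabilities tend to one. So a large $\lambda$ gives the required point.

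**Necessity.** Suppose the objective is neither proper nor greedy. We use $\theta=(\lambda,b)\in[0,\infty)\times[0,1]$, with the reward as the first feature. Every finite positively weighted sum of prompt objectives extends continuously to the compact set $\mathcal K=[0,\infty]\times[0,1]$, with values in $[-\infty,\infty)$.

*Step 1: forcing $b=1$.* The sets $\{\lambda\in[0,\infty]:\mathcal L_x(T_\lambda\alpha)=\sup\mathcal L_x\}$ are closed and have empty intersection. By compactness, finitely many prompts $x_1,\dots,x_n$ already give an empty intersection. Hence there are policies $\pi_i$ with

$$\sum_i\mathcal L_{x_i}(\pi_i)>\max_{\lambda\in[0,\infty]}\sum_i\mathcal L_{x_i}(T_\lambda\alpha_i).$$

Give $x_i$ the features $(r,\log(\pi_i/\alpha_i))$, and let $F$ be the sum of these objectives on $\mathcal K$. Then $F(0,1)>\max_\lambda F(\lambda,0)$. So the least value $b^*$ of $b$ among maximizers of $F$ is positive. Multiply the second feature by $b^*$. Now every maximizer has $b=1$. Write $F^*=\max F$.

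*Step 2: forcing $\lambda<\infty$.* If $(\infty,1)$ is not a maximizer, go to Step 3. Otherwise, since the objective is not greedy, choose $x_0$ and $\pi_0$ with

$$g:=\mathcal L_{x_0}(\pi_0)>\mathcal L_{x_0}(T_\infty\pi_0).$$

Give $x_0$ the features $(r,\log(\pi_0/\alpha_0)-Cr)$, with $C>0$ to be chosen. At $(\infty,b)$ its objective is a continuous function of $b$ that does not depend on $C$. So there are $\xi>0$ and $b_1\in(0,1)$ such that this function is at most $g-\xi$ on $[b_1,1]$. Choose $\nu>0$ with

$$\nu\,(\sup\mathcal L_{x_0}-g+\xi)\le F^*-\max_{b\le b_1}F.$$

On $\{b\le b_1\}\cup\{\lambda=\infty\}$ we then have $F+\nu\mathcal L_{x_0}\le F^*+\nu(g-\xi)$. At $(C,1)$ the value is $F(C,1)+\nu g$. This is strictly larger for large $C$, because $F(C,1)\to F^*$. Fix such a $C$ and replace $F$ by $F+\nu\mathcal L_{x_0}$.

*Step 3: adding $z$.* Normalize the weights in $F$ to sum to one. No maximizer of $F$ has $b=0$ or $\lambda=\infty$. By compactness, all maximizers lie in a set

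$$U=\{\lambda<\bar\lambda,\ b>\underline b\},\qquad\bar\lambda<\infty,\quad\underline b>0,$$

and $F\le\max F-\Delta$ outside $U$ for some $\Delta>0$.

Give $z$ the features $(r,-C'r)$ with $C'=(\bar\lambda+M)/\underline b$. On $U$, its log-odds change by $\lambda-C'b<-M$. Fix a maximizer $\theta^*$ of $F$, and let $-c$ be this change at $\theta^*$. The number $c$ does not depend on $z$.

Let $\mathcal L=(1-\mu)F+\mu\mathcal L_z$. For $\theta\notin U$,

$$\mathcal L(\theta^*)-\mathcal L(\theta)\ge(1-\mu)\Delta-\mu\big(\sup\mathcal L_z-\mathcal L_z(T_{-c}\alpha)\big).$$

The right side is positive for small $\mu$. It is also positive for any prescribed $\mu\in(0,1)$ if $z=z_n$ with $n$ large. For any smaller $\gamma>0$, every $\gamma$-maximizer lies in $U$. ∎

### B.2. Proof of Corollary 1

(a) Put $p=J(\pi)$. Jensen's inequality, applied to the correct and the incorrect responses separately, gives

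$$\mathcal L^{\rm seq}_x(\pi)\le w(q)\,q(1-q)\Big[\min\Big\{\frac{p-q}{q},\epsilon\Big\}+\min\Big\{\frac{p-q}{1-q},\epsilon\Big\}\Big],$$

with equality for tilts of $\alpha$. Both terms are nondecreasing in $p$, so the objective is proper with $\lambda=\infty$. The second term alone gives

$$\sup\mathcal L_x^{\rm seq}-\mathcal L_x^{\rm seq}(\pi)\ge w(q)\,q\,(q+\epsilon(1-q)-p)_+.$$

Sum over $x$, using $\sup_\Theta\mathcal L=\sum_x\mu_x\sup\mathcal L^{\rm seq}_x$.

(b) Let $\lambda(q)=w(q)/(\beta\omega(q))$. Objective (1) equals a constant minus $\beta\omega(q)\,\mathsf{KL}(\pi\|T_{\lambda(q)}\alpha)$. Its unique maximizer is $T_{\lambda(q)}\alpha$, and conditioning that policy on success strictly lowers the score. So (1) is not greedy. It is proper exactly when $\lambda(q)$ is constant.

For the GRPO weight, put $\hat s=\hat q(1-\hat q)$. Then

$$w(q)\,q(1-q)=\mathbb E[\hat A_1r_1]=\mathbb E\frac{\hat s}{\sqrt{\hat s+\varepsilon}},\qquad q(1-q)=\frac{G}{G-1}\,\mathbb E\hat s.$$

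The Bernstein polynomials are linearly independent. So $w$ is constant exactly when $\hat s$ takes a single value on all mixed groups, that is, when $G\le3$. With masking, $\omega(q)\to0$ as $q\to0$ while $w$ stays bounded below. ∎

### B.3. Proof of Theorem 2 and Corollary 2

Fix $q$ and omit it from the notation. The factor $\kappa_x$ affects neither properness nor greediness, so set it to one.

Write $\psi_Q=Q\psi_1+(1-Q)\psi_0$. Let $V^\pi(s)$ be the success probability of $\pi$ after prefix $s$, and let $Q^\pi(s,i)$ be that after $s$ followed by token $i$. Then

$$\mathcal L_x(\pi)=\sum_s\alpha(s)\sum_i\alpha(i\mid s)\,\psi_{Q^\alpha(s,i)}\Big(\frac{\pi(i\mid s)}{\alpha(i\mid s)},\alpha(i\mid s)\Big),\tag{4}$$

$$T_\lambda\pi(i\mid s)=\pi(i\mid s)\,\frac{W(Q^\pi(s,i))}{W(V^\pi(s))},\qquad W(Q)=e^{-\lambda}+(1-e^{-\lambda})Q.\tag{5}$$

The quotient in (5) equals one if $s$ has no correct completion. These formulas show that (2) meets the continuity requirement of Section 2.

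Call $(a,\rho)$ *regular* if $a,a\rho\in(0,1)$ and both functions $\psi_r(\cdot,a)$ are differentiable at $\rho$. For each $a\in(0,1)$, almost every $\rho\in(0,1/a)$ gives a regular pair. Primes denote derivatives in $\rho$.

In every construction below, the last token is binary and equals the reward. Any such subtree, with sampler success probability $V$, can be *embedded* in a prompt with success probability $q$. Add a first token that enters the subtree with probability $\nu=\frac12\min(q,1-q)$. Otherwise it enters a padding branch whose last token is correct with probability $(q-\nu V)/(1-\nu)\in(0,1)$, independently of the earlier tokens.

By Theorem 1, a safe objective that is not idle is either proper with $\lambda>0$ or greedy.

**The Proper Case.** Let $I=(e^{-\lambda},1)$, and define

$$f=\frac{\psi_1-\psi_0}{1-e^{-\lambda}},\qquad g=\psi_1-f,\qquad\text{so that}\quad\psi_Q=W(Q)f+g.$$

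Next-token distributions at different prefixes can be chosen independently. Properness therefore means that the tilt maximizes the term of each prefix in (4).

Let $(a_1,\rho_1)$ be a regular pair in the range stated in the theorem, and put $\bar\rho=(1-a_1\rho_1)/(1-a_1)$. The range condition says $|\log(\rho_1/\bar\rho)|<\lambda$. Hence some $Z$ satisfies $Z\rho_1\in I$ and $Z\bar\rho\in I$. By averaging, also $Z\in I$.

Take any regular pair $(a_2,\rho_2)$ sufficiently close to $(0,1)$. Define $(a_3,\rho_3)$ by $\sum_i a_i=\sum_i a_i\rho_i=1$. Then $\rho_3$ is close to $\bar\rho$. So the values of $Z$ with $Z\rho_i\in I$ for all three $i$ form a nonempty open interval.

For each such $Z$, define $Q_i\in(0,1)$ by $W(Q_i)=Z\rho_i$. Embed a prefix whose three tokens have probabilities $a_i$ and success probabilities $Q_i$. By (5), the tilt gives these tokens the ratios $\rho_i$. Transferring probability between tokens 1 and 2 cannot increase (4), so

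$$Z\rho_1f'(\rho_1,a_1)+g'(\rho_1,a_1)=Z\rho_2f'(\rho_2,a_2)+g'(\rho_2,a_2).$$

This holds on an interval of $Z$. Hence $(\rho f',g')$ takes the same value at both pairs.

Any two regular pairs in the range can be compared with a common $(a_2,\rho_2)$. Thus $(\rho f',g')$ equals a constant $(k,c)$ at all of them. For each $a$, the range is an interval containing 1. Integrating from 1 gives $f=k\log\rho$ and $g=c(\rho-1)$, which is (3).

Finally, take two equally likely tokens with the same $Q\in(0,1)$. The ratios $(1,1)$ are optimal and score zero. For small $t$, the ratios $(1+t,1-t)$ score $\frac12W(Q)k\log(1-t^2)$. Hence $k\ge0$.

**The Greedy Case.**

*Step 1: each $\psi_r$ is a combination of $\log\rho$ and $\rho-1$.* Fix $V\in(0,1)$ and three regular pairs with $\sum_i a_i<1$ and $\sum_i a_i\rho_i<1$. A fourth token takes the remaining probability under each policy. Let $d\in[-1,1]^4$ satisfy

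$$d_4=0,\qquad\sum_ia_id_i=\sum_ia_i\rho_id_i=0.$$

We claim that

$$\Gamma:=\sum_{i\le3}a_id_i\,\rho_i\psi_V'(\rho_i,a_i)=0.\tag{6}$$

Suppose not. After changing the sign of $d$ if necessary, $\Gamma<0$.

Let $0<h\le\frac18$ and $n=\lfloor1/(32h^2)\rfloor$. Consider a subtree with $n$ independent tokens, distributed as $(a_i)$ under $\alpha$ and as $(a_i\rho_i)$ under $\pi$. Set $N_0=\frac12$, and let $N_t=N_{t-1}+hd_{y_t}$ until the walk first leaves $(\frac14,\frac34)$. After that, keep it constant. It is a martingale under both policies, with values in $[\frac18,\frac78]$.

Let the final token be correct with probability $V$ under $\alpha$ and with probability $N_n$ under $\pi$. Embed this subtree, and put $\pi=\alpha$ at the first token and in the padding branch.

Along the $n$ middle tokens of the subtree, $Q^\alpha=V$ and $V^\pi=N_t$. By (5), before the walk stops, $T_\infty$ multiplies $\rho_i$ by $1+hd_i/N_{t-1}$. The inner sum in (4) then changes by

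$$\frac{h\Gamma}{N_{t-1}}+o(h)\le h\Gamma$$

for small $h$, uniformly over these prefixes. After the walk stops, the inner sum does not change.

Under $\alpha$, the walk has stopped by time $n$ with probability at most $16\,\mathbb E(N_n-\frac12)^2\le16nh^2\le\frac12$. So the middle tokens contribute at most $\nu nh\Gamma/2$ to $\mathcal L_x(T_\infty\pi)-\mathcal L_x(\pi)$. This tends to $-\infty$ as $h\to0$.

The middle tokens of the padding branch do not change. The first and last tokens contribute at most a constant independent of $h$. Indeed, their sampler probabilities are fixed, their ratios under $\pi$ are bounded away from zero, and each $\psi_r(\cdot,a)$ is bounded above. This contradicts greediness and proves (6).

By (6), the vector $(\rho_i\psi_V'(\rho_i,a_i))_{i\le3}$ lies in the span of $(1,1,1)$ and $(\rho_1,\rho_2,\rho_3)$.

Now take any finite collection of regular pairs. Choose two regular reference pairs with distinct ratios in $(\frac12,2)$. Make their probabilities so small that they form an admissible triple with each pair of the collection. Then all points $(\rho,\rho\psi_V')$ of the collection lie on one non-vertical line.

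It follows that $\rho\psi_V'=k_V+c_V\rho$ at all regular pairs, for some constants $k_V,c_V$. Integrating, and using two values of $V$, we obtain

$$\psi_r=k_r\log\rho+c_r(\rho-1),\qquad r\in\{0,1\}.$$

*Step 2: $k_1\ge0$ and $k_0=0$.* Boundedness above near $\rho=0$ gives $k_r\ge0$. If $k_0>0$, then $\mathcal L_x(T_\infty\alpha)=-\infty$ on a one-token prompt, which contradicts greediness.

*Step 3: $c_1=c_0$.* Since $\mathbb E_\alpha\rho_t=1$,

$$\mathcal L_x(\pi)=k_1\,\mathbb E_\alpha\Big[r\log\frac{\pi(y)}{\alpha(y)}\Big]+(c_1-c_0)\sum_s\alpha(s)\sum_i\big(\pi(i\mid s)-\alpha(i\mid s)\big)Q^\alpha(s,i).$$

Suppose $\sigma=\operatorname{sign}(c_1-c_0)\ne0$. Use $n$ independent tokens in $\{-1,0,1\}$. Under $\alpha$, each of $\pm1$ has probability $1/(4n)$. Under $\pi$, the tokens are uniform. Let $j$ be the first nonzero token, or 0 if there is none. The final token is correct with probability $q+\nu j$ under $\alpha$ and $\frac12-\sigma j/4$ under $\pi$.

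By symmetry, $J(\alpha)=q$ and $J(\pi)=\frac12$. So $T_\infty$ raises the first term by $k_1q\log2$.

Each of the $n$ all-zero prefixes of length less than $n$ has sampler probability at least $\frac12$. At such a prefix, $Q^\alpha(s,i)=q+\nu i$, and $T_\infty$ changes $\pi(i\mid s)$ by $-\sigma i/6$. The inner sum therefore changes by $-\sigma\nu/3$. The only other changes occur at the final token, and they total at most one in absolute value. Hence

$$\mathcal L_x(T_\infty\pi)-\mathcal L_x(\pi)\le k_1q\log2+|c_1-c_0|\,(1-n\nu/6),$$

which is negative for large $n$. So $c_1=c_0$, and (3) holds with $\lambda=\infty$.

**The Converse.** If (3) holds for all $\rho$, then

$$\mathcal L_x(\pi)=k\,W(q)\,\big[\mathsf{KL}(T_\lambda\alpha\|\alpha)-\mathsf{KL}(T_\lambda\alpha\|\pi)\big],$$

where $T_\infty\alpha$ is $\alpha$ conditioned on success. This objective is proper, hence safe. ∎

**Corollary 2.** On a one-token binary prompt with $q=\frac12$, the objective is $\frac12[\psi_1(1+t)+\psi_0(1-t)]$. Its derivative at $t=0$ is $h'(1)/2>0$, so the objective is not idle. If it were safe, (3) would make $h$ a multiple of $\log\rho$ near 1. That would give $h''(1)=-h'(1)$. ∎

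### B.4. Proof of Theorem 3

Constants $c,C>0$ may change from line to line and depend only on $G$ and $\varepsilon$. We choose $M$ large in terms of $G,\varepsilon,\delta$, so that in particular $\mu_2\le\delta/4$. We then choose $\epsilon_0$ small and $C_0$ large.

**Gradients.** Consider a prompt with success probability $q$ under the sampler and $p$ under the learner. Call the derivative of its objective with respect to its log-odds its *force*.

For a direct prompt, and for any prompt under the sequence-level objective, the force is

$$w(q)\,p(1-p)\big[(1-q)\mathbf 1\{p-q<\epsilon q\}+q\,\mathbf 1\{p-q<\epsilon(1-q)\}\big].\tag{7}$$

A two-step prompt has the following nonconstant token ratios:

- $\frac{1+p}{1+q}$ and $\frac{p(1+q)}{q(1+p)}$ on response $11$;
- $\frac{1-p}{1-q}$ on responses $00$ and $01$;
- $\frac{(1-p)(1+q)}{(1-q)(1+p)}$ and $\frac{1+p}{1+q}$ on response $10$.

Let $\chi_1,\dots,\chi_5$ indicate, in this order, that these terms are unclipped. The token-level force is

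$$w(q)\,p(1-p)\,q(1-q)\Big[\frac{\chi_1}{1+q}+\frac{(1+q)\chi_2}{q(1+p)^2}+\frac{\chi_3}{2(1-q)}+\frac{(1+q)\chi_4}{(1-q)(1+p)^2}-\frac{\chi_5}{2(1+q)}\Big].\tag{8}$$

It has four properties.

- Its absolute value is at most $5w(q)p(1-p)$.
- Without clipping, it is at least $\frac14w(q)p(1-p)$.
- If $0\le p-q<\epsilon$, then $\chi_1=1$, so it is nonnegative.
- If $p-q\ge2\epsilon$, only $\chi_5$ is nonzero, so it is at most $-\frac14w(q)p(1-p)q(1-q)$.

We use some elementary facts about log-odds. If $p$ has log-odds $\ell$, then $\frac14e^{-|\ell|}\le p(1-p)\le e^{-|\ell|}$, and $\log[p(1-p)]$ is 1-Lipschitz in $\ell$. If the log-odds of $p$ exceed those of $q$ by $\Delta\ge0$, then

$$e^{-1}\min(\Delta,1)\,p(1-p)\le p-q\le\Delta/4.\tag{9}$$

Let $f_1,f_2,f_3$ be the weighted total forces of Family 1, Family 2 and $z$. Let $m=2\theta_1-\theta_2-M$. One step changes $(\theta_1,\theta_2,m)$ by

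$$\eta\,(f_1+2f_3,\ \ f_2-f_3,\ \ 2f_1-f_2+5f_3).$$

Choose $c_0$ so that each change is at most $\epsilon/4$ in absolute value. Using $e^{-n/2}e^{-|\theta_1-n|}\le e^{-\theta_1/2}e^{-|\theta_1-n|/2}$, we always have

$$|f_1|\le C\mu_1e^{-\theta_1/2},\qquad0\le f_2\le C\mu_2,\qquad0\le f_3\le Ce^{m}.\tag{10}$$

Bars denote values at the last server update. Put $\Delta_j=\theta_j-\bar\theta_j$ for $j=1,2$, and $\Delta_3=m-\bar m=2\Delta_1-\Delta_2$.

Let $B=1+\log(2/\delta)$ and take $M\ge B$. If $m\ge B-1$, the accuracy is at least $(1-\delta/2)^2\ge1-\delta$. For large $M$ we also have:

> (∗) If $z$ is unclipped, $0\le m\le B$ and $f_1\ge0$, then $f_3\ge ce^{-B}\ge f_2$. So $m$ increases by at least $\eta ce^{-B}$.

**Part 1.** All forces are positive. While $0\le\theta_1\le M$, the prompt $n=\lfloor\theta_1\rfloor$ gives $f_1\ge c\mu_1e^{-M/2}$. For large $M$ this exceeds $f_2$.

So $\theta_1$ passes $M$ in finite time, and $\theta_1-\theta_2$ does not decrease until then. At that time $m=(\theta_1-M)+(\theta_1-\theta_2)>0$. By (∗), $m$ eventually exceeds $B$, and afterwards it stays above $B-1$.

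**Part 2.** All forces are nonnegative, so $\Delta_1$ and $\Delta_1+2\Delta_2$ never decrease. We first show that a period starting with $\bar m\in[-M,B]$ ends with $\Delta_3\ge\epsilon/4$.

If $-1\le\Delta_3\le\epsilon/2$, then $z$ is unclipped and $f_3\ge b_3:=ce^{-M}$.

Within the period, $f_2$ is a function of $\Delta_2$. By (7), a prompt with nonzero force has $p-q<\epsilon$. So (9) gives $f_2\le C/P$ whenever $\Delta_2\ge P\epsilon$ and $P\epsilon\le1$. Take $P=C/b_3$, require $(P+1)\epsilon_0\le1$, and define

$$D=\sup\big(\{-1\}\cup\{\Delta\ge-1:f_2(\Delta)>b_3\}\big)\le P\epsilon.$$

If $\Delta_2>D$, then $f_2\le b_3$. If $-1\le\Delta_2<D$, then $f_2\ge b_3/e^2$. This is because the indicators in (7) are nonincreasing in $\Delta_2$, and $p(1-p)$ varies by at most a factor $e^2$ for $\Delta_2\in[-1,1]$. In particular:

> (∗∗) If $-1\le\Delta_3\le\epsilon/2$ and $\Delta_2>D$, then $\Delta_3$ increases by at least $\eta b_3$.

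If $\Delta_3<-P\epsilon$, then $\Delta_2=2\Delta_1-\Delta_3>D$. So (∗∗) keeps $\Delta_3\ge-(P+1)\epsilon$ throughout the period.

Consider the steps at which $2\Delta_1<D+\epsilon/2$. At these steps $\Delta_2\ge-\Delta_1/2\ge-1$, and either $\Delta_2<D$ or $\Delta_3<\epsilon/2$. Thus $\Delta_1+\Delta_2$ grows by $\eta(f_1+f_2+f_3)\ge\eta b_3/e^2$. On the other hand,

$$\Delta_1+\Delta_2=3\Delta_1-\Delta_3\le3(P+1)\epsilon.$$

So there are at most $1+3e^2(P+1)\epsilon/(\eta b_3)$ such steps.

Afterwards, $\Delta_3<\epsilon/2$ implies $\Delta_2>D$. By (∗∗), $\Delta_3$ reaches $\epsilon/2$ within $1+(P+2)\epsilon/(\eta b_3)$ further steps, and then it stays at least $\epsilon/4$. For large $C_0$, both stages fit within $v$ steps.

Hence $\bar m$ eventually exceeds $B$. In a period with $\bar m>B$, the prompt $z$ is unclipped whenever $m\le B$, so (∗) keeps $m\ge B-1$. A period with $\bar m\in[B-1,B]$ increases $\bar m$. This proves Part 2.

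**Part 3.** We need two estimates.

*Family 1 resists further movement.* There is $K\ge1$, depending only on $G$ and $\varepsilon$, such that

$$\bar\theta_1\ge0,\quad K\epsilon\le\Delta_1\le1\quad\Longrightarrow\quad f_1\le-c\mu_1e^{-\bar\theta_1/2}.\tag{11}$$

To see this, take $R\ge1$ and $K=8e^{R+1}$. By (9), every prompt with $|\theta_1-n|\le R$ has $p-q\ge2\epsilon$, and so has negative force. Among them, $n=\lfloor\theta_1\rfloor$ contributes at most $-c\mu_1e^{-\theta_1/2}$. The prompts with $|\theta_1-n|>R$ contribute at most $C\mu_1e^{-\theta_1/2}e^{-R/2}$. A large $R$ gives (11).

*Family 2 keeps pushing.* Let $S=6K+1$ and require $S\epsilon_0\le1$. Then

$$\bar\theta_2\ge0,\quad0\le\Delta_2\le S\epsilon\quad\Longrightarrow\quad f_2\ge c\mu_2e^{-\bar\theta_2/10}.\tag{12}$$

Indeed, the prompt $n=\lceil\bar\theta_2+\log(2S)\rceil$ has $q/(1-q)\in(\frac1{2eS},\frac1{2S}]$. Therefore

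$$\frac{p-q}{1-q}\le\frac{e^{\Delta_2}-1}{2S}<\epsilon.$$

The second indicator in (7) equals one, so this prompt's force is at least $c$. Multiplying by its weight gives (12).

We now prove by induction that, at every server update,

$$\bar\theta_1\ge0,\qquad\bar\theta_2\ge0,\qquad3\bar\theta_1-\bar\theta_2\le1.\tag{13}$$

This holds initially. Assume it at the start of a period. We claim that $0\le\Delta_1\le2K\epsilon$ and $\Delta_2\ge0$ throughout the period. As long as this holds,

$$m\le2-M-\max(\bar\theta_1,\bar\theta_2/3).\tag{14}$$

Recall that $\mu_2=e^{-3M/4}$. By (10) and (14), a large $M$ makes $2f_3$ smaller than the magnitudes of the bounds in both (11) and (12).

Consequently, $\Delta_1$ does not increase when $\Delta_1\ge K\epsilon$. It does not decrease when $\Delta_1\le\epsilon$, by (9) and the third property of (8). It therefore remains in $[0,2K\epsilon]$. Each step raises it by at most $\eta b_1$, where $b_1=C\mu_1e^{-\bar\theta_1/2}$.

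Similarly, when $\Delta_2\le S\epsilon$, it increases by at least $\eta b_2$, where $b_2=c\mu_2e^{-\bar\theta_2/10}$. Otherwise it decreases by at most $\epsilon/4$. This proves the claim. At the end of the period,

$$\Delta_1\le\min(\eta vb_1,\,2K\epsilon),\qquad\Delta_2\ge\min(\eta vb_2,\,6K\epsilon).\tag{15}$$

If $3\bar\theta_1\le\bar\theta_2$, the period ends with $3\theta_1-\theta_2\le6K\epsilon\le1$, so (13) persists.

If $3\bar\theta_1>\bar\theta_2$, then $b_2\ge c\mu_2e^{-3\bar\theta_1/10}$. So there is a threshold $t_*$, depending only on $G,\varepsilon,\delta,M$, such that $b_2\ge3b_1$ whenever $\bar\theta_1\ge t_*$. For $\bar\theta_1<t_*$, a large $C_0$ ensures $\eta vb_2\ge6K\epsilon$. In either case (15) gives $\Delta_2\ge3\Delta_1$, and (13) persists.

Thus (14) holds at every step, and the accuracy is at most $\mu_1+\mu_2+e^{2-M}\le\delta$. By (15), the increments of $\bar\theta_2$ are bounded below on bounded sets, so $\bar\theta_2\to\infty$. Then (14) gives $m\to-\infty$. ∎
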